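# Learning the Cross-World Dependence from Randomized Washout Periods: Prediction Intervals and a Sharp Threshold under Reversible Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Short prediction intervals for an individual treatment effect (ITE) require knowledge of the dependence between the two potential outcomes. A cross-over trial shows both outcomes of a subject, but at times separated by a washout of at least $w$. We study what can be learned about gap zero when the gap is randomized in a window $[w,W]$.

We assume that the outcomes are driven by a stationary, reversible latent Markov state of any dimension, with no period or carryover effects. We construct ITE intervals with finite-sample coverage for every such model. If the state determines the outcomes, two visits per subject identify their entire joint law, and the intervals approach the oracle length up to an arbitrarily small change of level.

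The limit of this strategy is $U_n=\log n/\{2wK(w/W)\}$, where $n$ is the number of subjects and $K$ is the complete elliptic integral. The oracle guarantee is uniform over latent relaxation rates up to $(1-\epsilon)U_n$. With rates up to $(1+\epsilon)U_n$, no valid procedure based on a cross-over trial of duration $W$ has such a guarantee. For outcomes in $[-1,1]$ with variogram slope at most $D$, the minimax error in estimating $\mathbb E[Y(0)Y(1)]$ is asymptotically $D/U_n$.

## 1 Introduction

A randomized trial reveals the average treatment effect and the conditional average treatment effect (CATE). It does not reveal how far the individual effect $\Delta=Y(1)-Y(0)$ may lie from these averages. That depends on the joint law of two outcomes which are never seen together.

Bodik, Huang and Yu (2025) show how much this dependence matters. Given the cross-world correlation $\rho$, or a lower bound on it, their $CW(\rho)$ intervals can be several times shorter than earlier ones. Their guarantees for general $\rho$ require Gaussian outcomes and a nearly unbiased CATE estimate. They single out the credible inference of $\rho$ from data as a remaining challenge, and they report correlations from cross-over trials as descriptive proxies.

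Such a proxy can mislead, because the subject changes during the washout. Let $Y_s(t)=Z+(2t-1)Z'_s$ be the outcome at time $s$ under treatment $t$. Here $Z$ is a fixed trait of variance 1, and $Z'$ is an independent Ornstein–Uhlenbeck process of variance 2. Then $\rho=-1/3$, while the cross-over correlation approaches $+1/3$ for long washouts.

We replace the assumption on $\rho$ by an assumption on how subjects change over time.

**Definition 1 (Latent-state model).** Each subject has an unobserved stationary Markov process $(H_s)_{s\ge0}$ on a standard Borel space. Its semigroup $(P_s)$ is strongly continuous on $L^2$. The covariates $X$ are a function of $H_s$ that is constant in time. The potential outcomes at time $s$ are
$$
\big(Y_s(0),Y_s(1)\big)=y(H_s,\xi_s),
$$
where $y$ is an arbitrary measurable map, and the $\xi_s$ are i.i.d. across times and independent of $H$. If visits are at least $w$ apart, a visit at time $s$ under treatment $t$ records $Y_s(t)$.

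The model is *reversible* if each $P_s$ is self-adjoint. It is *noise-free* if $y$ does not depend on $\xi$.

Write $Y(t)=Y_0(t)$. Our goal is a short interval $C_{ITE}$ such that, with probability at least $1-\delta$ over the trial, a new subject satisfies
$$
\mathbb P\big(\Delta\in C_{ITE}(X)\mid\text{data}\big)\ge1-\alpha. \tag{1}
$$

**Our contributions** are as follows.

- **Identification.** In noise-free reversible models, two visits with a randomized gap identify the law of $(X,Y(0),Y(1))$. With noise, trials with arbitrarily many visits give exactly the bounds that observing $H$ would give. Finitely many fixed schedules do not suffice (Theorem 1).
- **Finite-sample intervals.** Our intervals satisfy (1) for every reversible model and every independently fitted CATE estimate. In noise-free models they approach the oracle length, up to an arbitrarily small change of level (Theorem 3).
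- **A sharp threshold.** Among procedures valid for all reversible models, we find the largest latent speed at which the oracle length is uniformly attainable, including the constant. Two visits per subject attain it (Theorem 4).
- **An exact minimax constant.** For reversible models with bounded outcomes and bounded variogram slope, we find the asymptotic minimax error for $\mathbb E[Y(0)Y(1)]$. Our confidence interval has optimal length without knowing the slope (Theorem 5).

Section 2 discusses the assumption and what it identifies. Section 3 constructs the intervals. Section 4 states the guarantees, including an extension to non-reversible dynamics under a sector condition. Section 5 gives an example. All proofs are in the appendices.

## 2 The Latent-State Assumption

### 2.1 Notation and preliminaries

Subjects are i.i.d., and $0<w<W$ are fixed. Visit times and treatments are assigned independently of the subject's $(H,\xi)$. We write $\rho=\operatorname{cor}(Y(0),Y(1))$ and $\vartheta=\mathbb E[Y(0)Y(1)]$. All results also apply within any stratum of $X$ of positive probability. Put
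$$
\kappa=wK(w/W)=w\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-(w/W)^2\sin^2\phi}},\qquad U_n=\frac{\log n}{2\kappa}.
$$

In a reversible model $P_s=e^{-sA}$, where $A$ is self-adjoint and nonnegative. The spectrum of $A$ is the set of relaxation rates. We call $\|A\|\in[0,\infty]$ the *speed* of the model.

Let $f,g$ be square-integrable functions of $(X,Y(0),Y(1))$ with values in a separable real Hilbert space. Write $\bar f=\mathbb E[f\mid H_0]$, and let $f_s$ be the value of $f$ at time $s$. With $\Pi$ the spectral resolution of $A$, define a signed measure on $[0,\infty]$ by
$$
\mu_{fg}(du)=\langle\bar f,\Pi(du)\bar g\rangle\quad(u<\infty),\qquad \mu_{fg}(\{\infty\})=\mathbb E\langle f-\bar f,g-\bar g\rangle .
$$
Thus noise appears as an atom at infinity. By the spectral theorem, for $s>0$,
$$
\mathbb E\langle f_0,g_s\rangle=\int e^{-su}\,d\mu_{fg},\qquad \mathbb E\langle f,g\rangle=\int d\mu_{fg}. \tag{2}
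$$

### 2.2 Connection with existing literature

Conformal methods for ITEs were developed by Kivaranovic et al. (2020), Lei and Candès (2021), Alaa et al. (2023) and Jonkers et al. (2024). They use a union bound or restrict the dependence between the outcomes. Zhang and Richardson (2025) describe what the margins alone allow, and Tao, Zhou and Yang (2026) prove impossibility results under ignorability and overlap alone. Observed covariates narrow the bounds (Ji, Lei and Spector, 2023; Bodik et al., 2025, Lemma 1). Theorem 1(b) obtains the corresponding bounds for a state that is never observed.

The joint law has been identified in factor models (Carneiro, Hansen and Heckman, 2003) and, for categorical outcomes, under invariance across experiments (Wu and Mao, 2025). The closest work with repeated outcomes is Callaway (2021), who derives bounds from a copula that is stable over time. Stationarity of the unobservables is the time-homogeneity condition of Chernozhukov et al. (2013).

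Several of our ideas have precedents. Heise (1969) extrapolates a single exponential autocorrelation to lag zero. Hansen and Scheinkman (1995) use reversibility to recover continuous-time dynamics from discrete samples. Extrapolation to an infeasible design is the principle of SIMEX (Cook and Stefanski, 1994).

Extrapolating a completely monotone function to the left is in general unstable (Brown and Grabovsky, 2024). Here the within-treatment curves are known at lag zero, which lets the data bound the extrapolation error. Our lags follow the equilibrium measure of Zolotarev's classical problem in rational approximation (Saff and Totik, 1997). Logarithmic horizons also occur in unseen-species estimation (Orlitsky, Suresh and Wu, 2016).

### 2.3 Plausibility and identification

Reversible states include stationary gradient diffusions and birth–death chains. The class is closed under independent products and under mixing over subject-specific parameters. It contains the standard longitudinal model with a random intercept, exponential serial correlation and measurement error (Diggle, 1988).

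The assumption places no restriction on the joint law at a single time. Given any law $\Gamma$ on $\mathbb R^2$, let a subject redraw the pair of potential outcomes from $\Gamma$ at the times of a Poisson process of rate $u$. This *refresh model* is noise-free and reversible, with speed at most $u$.

The assumption does restrict the dynamics, and some such restriction is needed. Let $Y_s(0)$ be the increment of a Brownian motion over $[s-w,s]$, and let $Y_s(1)=\pm Y_s(0)$. Both processes are stationary, and no visits $w$ apart can reveal the sign.

For identification, less than reversibility suffices. Call a model *analytic* if $s\mapsto\langle\bar f,P_s\bar g\rangle$ is real-analytic on $(0,\infty)$ for all $\bar f,\bar g\in L^2$. Reversible models are analytic. So are all models with a bounded generator, including non-reversible finite-state chains.

**Theorem 1 (Identification).**

**(a)** Among noise-free analytic models, the laws of $(X,Y_0(0),Y_s(1))$ for $s\in[w,W]$ determine the law of $(X,Y(0),Y(1))$.

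**(b)** Let $F_t$ be the conditional law of $Y(t)$ given $H_0$. Among analytic models, the laws of all finite visit sequences with successive gaps in $[w,W]$ determine the law of $(X,F_0,F_1)$. The identified set consists exactly of the laws obtained by coupling $F_0$ and $F_1$ conditionally on $(X,F_0,F_1)$.

**(c)** For any finite collection of schedules, there are two noise-free reversible models with different $\rho$ that give the same data law under all these schedules.

In (a), treatment is never followed by control. The design is a two-arm trial whose baseline reading is taken at a randomized lead time.

## 3 Constructing Prediction Intervals for ITE from Randomized Washouts

### 3.1 Extrapolation to zero washout

Take distinct lags $s_1,\dots,s_m\in[w,W]$ and weights $a_1,\dots,a_m$ that sum to one. Define
$$
\psi(u)=1-\sum_{i=1}^m a_ie^{-s_iu},\qquad \Psi=\sup_{u\ge0}|\psi(u)|,\qquad \zeta=\sup_{u\ge0}\,(-\psi(u))_+,
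$$
with $\psi(\infty)=1$. By (2) and the Cauchy–Schwarz inequality,
$$
\Big|\mathbb E\langle f,g\rangle-\sum_ia_i\mathbb E\langle f_0,g_{s_i}\rangle\Big|
=\Big|\int\psi\,d\mu_{fg}\Big|
\le\Big(\int|\psi|\,d\mu_{ff}\int|\psi|\,d\mu_{gg}\Big)^{1/2}. \tag{3}
$$
We have $|\psi|\le\psi+2\zeta$. Moreover, $\int\psi\,d\mu_{ff}$ is observable when $f$ involves only one potential outcome. The cross-world error is therefore controlled by single-world quantities.

The simplest weights are those of polynomial (Richardson) extrapolation,
$$
a_i^R=\prod_{j\ne i}\frac{s_j}{s_j-s_i}.
$$

**Theorem 2 (Motivation with known correlations).** Consider a reversible model with finite positive outcome variances. Let $\bar r_{tt'}=\sum_ia_i^R\operatorname{cor}(Y_0(t),Y_{s_i}(t'))$. Then $\bar r_{tt}\le1$ and
$$
|\rho-\bar r_{01}|\le\sqrt{(1-\bar r_{00})(1-\bar r_{11})}.
$$
If the model is noise-free, the right side tends to zero as $m\to\infty$.

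### 3.2 Zero-washout intervals

Allocate $N=\lfloor n/3m\rfloor\ge1$ subjects to each combination of a lag $s_i$ and a treatment sequence $00$, $01$ or $11$. Write $\widehat{\mathbb E}_i$ for an average over the relevant cell at lag $s_i$. Let $\hat\tau$ be any CATE estimate fitted on independent data, and treat it as fixed. Define the change scores and the sampling margin
$$
R^1_s=Y_s(1)-Y_0(0)-\hat\tau(X),\qquad R_s^0=Y_s(0)-Y_0(0),\qquad
\beta=\|a\|_1\sqrt{\frac{2\log(10m/\delta)}N}.
$$
For $h>0$ and a compact interval $I$ with $|I|\ge2h$, let
$$
c_{I,h}(x)=\min\{1,\operatorname{dist}(x,I^c)/h\},\qquad k_h(x)=(1-|x|/h)_+ .
$$

**Definition 2 ($ZW$ intervals).** Put $\hat v(h)=1-\sum_ia_i\widehat{\mathbb E}_ik_h(R^0)$ and
$$
\widehat L(I,h)=\sum_ia_i\widehat{\mathbb E}_ic_{I,h}(R^1)-\beta-\sqrt{\frac{\Psi|I|}{h}\big(\hat v(h)+\beta+2\zeta\big)_+}. \tag{4}
$$
Call $I$ *certified* if it has rational endpoints and $\widehat L(I,h)\ge1-\alpha$ for some rational $h$. Let $\widehat I$ be a certified interval whose length is within $1/n$ of the infimum, or $\mathbb R$ if there is none. The zero-washout interval is
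$$
C_{ITE}(x)=\hat\tau(x)+\widehat I .
$$

This interval uses only the sequences $00$ and $01$. For outcomes in $[-1,1]$, the sequence $11$ also gives an interval for the cross-world moment $\vartheta$. Put
$$
\hat\vartheta=\sum_ia_i\widehat{\mathbb E}_i[Y_0(0)Y_{s_i}(1)],\qquad
\hat v_t=\tfrac12\sum_ia_i\widehat{\mathbb E}_i(Y_{s_i}(t)-Y_0(t))^2,
$$
$$
CI=\hat\vartheta\pm\Big[\beta+\sqrt{(\hat v_0+\beta+2\zeta)_+(\hat v_1+\beta+2\zeta)_+}\Big].
$$

**The default design.** Let $\nu$ be the probability law on $[w,W]$ with density proportional to $\{(s^2-w^2)(W^2-s^2)\}^{-1/2}$. Let $\gamma=\kappa\int2s^{-1}\nu(ds)$. Take $s_i$ to be the $i/m$ quantile of $\nu$, and set
$$
m=\Big\lfloor\frac{\log n-\sqrt{\log n}}{2\gamma}\Big\rfloor,\qquad \delta=\frac1n,\qquad
a_i=a_i^R\Big[\eta_m+(1-\eta_m)\prod_{j>\lceil m^{3/4}\rceil}\Big(1+\frac{s_i}{s_j}\Big)\Big].
$$
The deterministic sequence $\eta_m\to0$ is defined in Lemma A.3.

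## 4 Theoretical guarantees

Let $\ell(\alpha)$ be the length of the shortest closed interval that contains $\Delta-\hat\tau(X)$ with probability at least $1-\alpha$. This is the length available to an oracle who uses $\hat\tau$ and knows the joint law.

**Theorem 3 (Validity and oracle length).**

**(a)** Take any reversible model, any lags and weights as in Section 3.1, and any fixed $\hat\tau$. With probability at least $1-\delta$, the $ZW$ interval satisfies (1). If the outcomes lie in $[-1,1]$, then $\vartheta\in CI$ on the same event.

**(b)** Use the default design. Fix a noise-free reversible model, $\hat\tau$ and $\epsilon\in(0,\alpha)$. For all large $n$, with probability at least $1-1/n$,
$$
|\widehat I|\le\ell(\alpha-\epsilon)+\epsilon. \tag{5}
$$

Coverage requires no value of $\rho$, no Gaussianity and no condition on the bias of $\hat\tau$. It also holds with noise and with infinite speed.

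For the next two theorems, a *cross-over trial* has $n$ subjects. Each has any number of visits within a time span $W$, at least $w$ apart, with one reading per visit. A subject's visit times and treatments may be random and may depend on the data of earlier subjects.

**Theorem 4 (Sharp threshold).** Fix $\epsilon\in(0,\alpha)$.

**(a) Below the threshold.** Fix $L<\infty$. Theorem 3(b) holds uniformly over noise-free reversible models of speed at most $(1-\epsilon)U_n$, and over $\hat\tau$, subject to $\ell(\alpha-\epsilon)\le L$.

**(b) Above the threshold.** Let $\Gamma,\Gamma'$ be any two laws on $\mathbb R^2$ with the same margins. There are noise-free reversible models $M_n,M_n'$, without covariates, such that:

- $M_n$ has speed at most $(1+\epsilon)U_n$ for large $n$;
- the laws of $(Y(0),Y(1))$ under $M_n$ and $M_n'$ converge in total variation to $\Gamma$ and $\Gamma'$;
- the total variation distance between the two data laws tends to zero, uniformly over cross-over trials.

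The speed of $M_n'$ is unrestricted. Part (b) therefore applies to procedures that, like ours, are valid without a known bound on the speed.

To see its force, take standard normal margins, with $\rho=1$ under $\Gamma$ and $\rho=-1$ under $\Gamma'$. Under $M_n$ the oracle length is eventually zero. Under $\Gamma'$, a set of Lebesgue measure $x$ has coverage at most $2\Phi(x/4)-1$, which is concave in $x$. By Jensen's inequality, any procedure with marginal coverage $1-\alpha-o(1)$ under $M_n'$ has expected length at least $4\Phi^{-1}(1-\alpha/2)-o(1)$ under $M_n$. This is the length of the widest Gaussian cross-world interval, $CW(-1)$.

Thus the sample size needed to handle every model of speed $U$ is $\exp\{(2+o(1))\kappa U\}$. As $W/w\to\infty$, the constant $2\kappa$ tends to $\pi w$.

For the cross-world moment, a condition on each potential outcome separately is enough. Let $\mathcal M_D$ be the class of reversible models with outcomes in $[-1,1]$ and
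$$
\tfrac12\mathbb E\big(Y_s(t)-Y_0(t)\big)^2\le Ds\qquad\text{for all }s>0,\ t=0,1 .
$$

**Theorem 5 (Exact minimax constant).** Fix $D>0$.

**(a)** With the infimum taken over all cross-over trials and estimators,
$$
\inf\ \sup_{\mathcal M_D}\mathbb E|\tilde\vartheta-\vartheta|=(1+o(1))\frac D{U_n}=(1+o(1))\frac{2DwK(w/W)}{\log n}.
$$
The default design with $\hat\vartheta$ attains this value.

**(b)** Uniformly over $\mathcal M_D$, the default $CI$ has length at most $(2+o(1))D/U_n$ with probability at least $1-1/n$. The constant 2 cannot be reduced by any cross-over trial and interval whose coverage tends to one uniformly over $\mathcal M_D$.

**(c)** Use instead Richardson weights at the quantile lags, with $m=\lceil\log n/\sqrt{\log\log n}\rceil$ and $\delta=1/n$. For each fixed noise-free reversible model of finite speed with outcomes in $[-1,1]$, the $CI$ has length at most $n^{-1/2+o(1)}$ with probability at least $1-1/n$.

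The default design does not depend on $D$. By (c), the logarithmic rate is a worst case: fixed finite-state reversible models without noise admit a nearly parametric rate.

### 4.1 When the dynamics are not reversible

Call a model *$\theta$-sectorial*, for $\theta\in(0,\pi/2]$, if $P_s$ extends to an analytic family of contractions on complex $L^2$ in the sector $|\arg z|<\theta$. Reversible models satisfy this with $\theta=\pi/2$. Smaller angles allow non-reversible dynamics.

We now extrapolate to a small positive lag $s_0<w$. Put $x_i=s_i^{\pi/(2\theta)}$ for $0\le i\le m$, and
$$
B(x)=\prod_{i=1}^m\frac{x_i-x}{x_i+x},\qquad a_i^\theta=\frac{2x_0B(x_0)}{(x_0^2-x_i^2)B'(x_i)} .
$$
Compute $\beta$ from $a^\theta$, and replace (4) by
$$
\widehat L_\theta(I,h)=\sum_{i=1}^ma_i^\theta\big\{\widehat{\mathbb E}_ic_{I,h}(R^1)+\widehat{\mathbb E}_ik_h(R^0)\big\}-1-2\beta-B(x_0)\big(1+\sqrt{|I|/h}\big).
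$$

**Theorem 6 (Sectorial dynamics).** Let $\theta$ be known. For every $\theta$-sectorial model and fixed $\hat\tau$, the resulting interval satisfies (1) with probability at least $1-\delta$. There are choices of $s_0$ and the lags, depending only on $(n,\theta,w,W)$, for which the conclusion of Theorem 3(b) holds in every fixed noise-free $\theta$-sectorial model.

## 5 Numerical illustration

The following values are exact population calculations. Let the potential outcomes form a bivariate Ornstein–Uhlenbeck process with unit variances, $\rho=0.9$, and one relaxation rate $u$ with $e^{-wu}=0.8$. The usual cross-over proxy is $0.72$.

With lags $w,2w,\dots,mw$ and Richardson weights, $\psi(u)=(1-e^{-wu})^m=0.2^m$. Theorem 2 gives the following bounds.

| Number of lags | Bounds on $\rho$ | Length of $CW$ at the lower bound, relative to the oracle | $\lVert a\rVert_1$ |
|---|---|---|---|
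| 0 | $[-1,\ 1]$ | 4.47 | – |
| 1 | $[0.52,\ 0.92]$ | 2.19 | 1 |
| 2 | $[0.824,\ 0.904]$ | 1.33 | 3 |
| 3 | $[0.8848,\ 0.9008]$ | 1.07 | 7 |

The last column is the factor by which sampling error can be amplified.

## 6 Conclusion and Future Research

Under noise-free reversible latent dynamics, a randomized washout makes the cross-world dependence estimable. Inference stays valid without a known rate of change, because the within-treatment data measure what the extrapolation misses.

The model excludes period effects. It also does not in general cover outcomes that average the state over a long period, such as the area under a concentration curve. Extensions to these settings would be useful. Two further questions remain open: the sharp threshold for sectorial dynamics, and finite-sample intervals that attain the bounds of Theorem 1(b) in the presence of noise.

# Appendix

Appendix A constructs one signed kernel, which gives both the estimator and the least favorable models. Appendix B proves the theorems. Throughout, $C$ denotes constants depending only on $w$ and $W$, and $\mathcal L\mu(s)=\int e^{-su}\mu(du)$.

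## A The extrapolation kernel

**Lemma A.1.** For Richardson weights at distinct lags in $[w,W]$, the function $\psi=\psi^R$ satisfies, for $u>0$,
$$
0\le\psi^R(u)\le\min\{1,(eWu/m)^m\},\qquad \psi^R(u)\ge1-\frac1u\sum_i\frac1{s_i}.
$$

*Proof.* Partial fractions give $\prod_i(1+z/s_i)^{-1}=\sum_ia_i^Rs_i/(s_i+z)$. Hence $\psi^R(u)=\mathbb P(\sum_iE_i/s_i\le u)$ for independent standard exponentials $E_i$. The upper bound follows from $\mathbb P(\sum_iE_i\le Wu)\le(Wu)^m/m!$. The last bound is Markov's inequality. ∎

**Lemma A.2.** Let $\lambda(s,x)=\log\big|\frac{s+x}{s-x}\big|$. Then $\int\lambda(s,x)\,\nu(ds)=\gamma$ for every $x\in[w,W]$.

*Proof.* The function $V(z)=\int\log\frac{s+z}{s-z}\,\nu(ds)$ is analytic off the real rays $|x|\ge w$, and $V(0)=0$. Under $v=s^2$, the measure $2s\,\nu(ds)$ becomes a multiple of the arcsine law on $[w^2,W^2]$. The Stieltjes transform of that law gives
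$$
V'(z)=\int\frac{2s\,\nu(ds)}{s^2-z^2}=\frac{wW\,V'(0)}{\sqrt{(w^2-z^2)(W^2-z^2)}},\qquad V'(0)=\int\frac2s\,\nu(ds).
$$
On $(w,W)$ the boundary values of $V'$ are purely imaginary, with integrable endpoint singularities. So $\operatorname{Re}V$ has the constant boundary value $\int_0^wV'=\kappa V'(0)=\gamma$ on $[w,W]$. By monotone convergence, $\operatorname{Re}V(x+iy)$ increases to $\int\lambda(s,x)\nu(ds)$ as $y\downarrow0$. ∎

From now on $s_i$ is the $i/m$ quantile of $\nu$, and $q=\lceil m^{3/4}\rceil$. By partial fractions,
$$
G(z):=\frac{\prod_{i>q}(1-z/s_i)}{\prod_{i\le m}(1+z/s_i)}=\sum_ia_i^*\frac{s_i}{s_i+z},\qquad a_i^*=a_i^R\prod_{j>q}\Big(1+\frac{s_i}{s_j}\Big).
$$
Thus $G=\mathcal Lp$ for the signed density $p(u)=\sum_ia_i^*s_ie^{-s_iu}\mathbf 1\{u\ge0\}$, and $\int p=\sum_ia_i^*=1$. Put
$$
\bar U=\sum_{i\le q}\frac1{s_i}+\sum_{i>q}\frac2{s_i}\sim\frac{\gamma m}\kappa,\qquad \sigma^2=\sum_{i\le q}\frac1{s_i^2}\asymp m^{3/4}.
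$$

**Lemma A.3.** Let $\varphi$ be the standard normal density. As $m\to\infty$:

1. $|a_i^R|\le|a_i^*|\le2e^{\gamma m}$ for all $i$;
2. $\max_{[w,W]}|G|\le e^{-(1-o(1))\gamma m}$;
3. $\eta_m:=6\sup_{v\in\mathbb R}e^{|v|}\,|\sigma p(\bar U+\sigma v)-\varphi(v)|\to0$.

*Proof.* (1) The formula for $a_i^*$ gives $|a_i^R|\le|a_i^*|\le2\exp\{\sum_{j\ne i}\lambda(s_j,s_i)\}$. The function $\lambda(\cdot,s_i)$ increases to the left of $s_i$ and decreases to its right. Hence $\lambda(s_j,s_i)$ is at most its $\nu$-average over $[s_j,s_{j+1}]$ if $j<i$, and over $[s_{j-1},s_j]$ if $j>i$. These intervals have disjoint interiors and mass $1/m$. By Lemma A.2, the sum is at most $\gamma m$.

(2) For $x\in[w,W]$ and any $T>0$,
$$
-\frac1m\log|G(x)|\ge\frac1m\sum_{i>q}\min\{\lambda(s_i,x),T\}.
$$
The truncated kernel is continuous on $[w,W]^2$. So the right side converges uniformly in $x$ to $\int\min\{\lambda(s,x),T\}\,\nu(ds)$. As $T\to\infty$ this increases to $\gamma$, uniformly by Dini's theorem.

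(3) The two-sided Laplace transform of $v\mapsto\sigma p(\bar U+\sigma v)$ is $\chi(z)=e^{\bar Uz/\sigma}G(z/\sigma)$. The factors with $i>q$ have odd logarithms, so they contribute no quadratic term. For fixed $z$, Taylor expansion gives
$$
\log\chi(z)=z^2/2+O(m/\sigma^3)\to z^2/2 .
$$

We next find an integrable bound. Let $|\operatorname{Re}z|\le1$, write $z/\sigma=x+iy$, and take $m$ so large that $|x|\le w/2$. An index $i>q$, with $s=s_i$, contributes to $\log|\chi(z)|$ the amount
$$
\frac{2x}s+\frac12\log\frac{(s-x)^2+y^2}{(s+x)^2+y^2}
=\frac{2xy^2}{s(s^2+y^2)}+O(|x|^3)
\le C|x|\log\Big(1+\frac{y^2}{4W^2}\Big)+C|x|^3 .
$$
The remainder is uniform in $y$, because the third derivative of $\log(s+x+iy)$ in $x$ is bounded. An index $i\le q$ contributes
$$
\frac xs-\log\Big(1+\frac xs\Big)-\frac12\log\Big(1+\frac{y^2}{(s+x)^2}\Big)\le Cx^2-\frac12\log\Big(1+\frac{y^2}{4W^2}\Big).
$$
Now $m|x|\le m/\sigma=o(q)$, while $qx^2$ and $m|x|^3$ are bounded. Summing, and using Bernoulli's inequality with $q\asymp\sigma^2$, we get for large $m$
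$$
|\chi(z)|\le C\Big(1+\frac{y^2}{4W^2}\Big)^{-q/4}\le\frac C{1+(\operatorname{Im}z)^2}.
$$
Fourier inversion on the lines $\operatorname{Re}z=\pm1$ and dominated convergence give (3). ∎

Part 3 implies, for large $m$,
$$
|p(u)|\le\frac C\sigma e^{-|u-\bar U|/\sigma},\qquad \int p_-\to0,\qquad \int u|p(u)|\,du\sim\bar U. \tag{6}
$$

**Lemma A.4.** Let $a=(1-\eta_m)a^*+\eta_ma^R$ and $u_m=\bar U-\sqrt m$. For large $m$,
$$
-m^{-2}\le\psi\le1+\eta_m\ \text{ on }[0,\infty],\qquad |\psi(u)|\le m^{-2}+C\eta_m\frac u{u_m}\ \text{ on }[0,u_m]. \tag{7}
$$
In the default design, $u_m\sim U_n$ and $\beta=o(m^{-2})$.

*Proof.* We have $\psi=(1-\eta_m)\psi^*+\eta_m\psi^R$, where $\psi^*(u)=\int_0^up$.

On $[0,u_m]$, (6) gives $|\psi^*|\le Ce^{-\sqrt m/\sigma}\le m^{-2}$. Lemma A.1 gives $0\le\psi^R(u)\le\min\{1,eWu/m\}$. Since $u_m\asymp m$, this proves both claims on $[0,u_m]$.

For $u\ge u_m$, Lemma A.3 gives $-\eta_m/3\le\psi^*\le1+\eta_m/3$. Since $\sum_is_i^{-1}\sim u_m/2$, Lemma A.1 gives $\psi^R\ge1/3$ there. Hence $0\le\psi\le1+\eta_m$ for $u\ge u_m$.

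In the default design $\gamma m\sim\frac12\log n$, so $u_m\sim U_n$. Also $\|a\|_1\le2me^{\gamma m}$, so $\beta\le Cm^2e^{-\sqrt{\log n}/2}=o(m^{-2})$. ∎

## B Proofs

### B.1 Models that a trial cannot distinguish

Fix two laws $\Gamma,\Gamma'$ with the same margins. Give each subject a permanent *type* in $[0,\infty)\times\{\Gamma,\Gamma'\}$, and run the refresh model with that rate and law. Every distribution of types gives a noise-free reversible model. Its generator is $A=u(\mathrm{Id}-\mathbb E[\,\cdot\mid\text{type}])$, so its speed is at most the essential supremum of the rate $u$.

Let $\mu,\mu'$ be finite signed measures on $[0,\infty)$ whose total masses sum to zero. Put $\Lambda=\mu\otimes\delta_\Gamma+\mu'\otimes\delta_{\Gamma'}$. Its positive and negative parts have equal mass. Let $\omega>0$ satisfy $\|\Lambda^+\|+2\omega\le1$. Let $M$ and $M'$ have the respective type distributions
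$$
\Lambda^\pm+\omega\,\delta_1\otimes(\delta_\Gamma+\delta_{\Gamma'})+(1-\|\Lambda^+\|-2\omega)\,\delta_0\otimes\delta_\Gamma .
$$

**Lemma B.1.** Consider a schedule with gaps $d_1,\dots,d_k\ge w$ of total length at most $W$, and any treatment sequence. Let $\Sigma\subset[w,W]$ be the set of nonempty subset sums of the gaps. The laws $Q,Q'$ of one subject's readings under $M,M'$ satisfy
$$
\Big|\frac{dQ'}{dQ}-1\Big|\le\frac C\omega\max_{s\in\Sigma}\big(|\mathcal L\mu(s)|+|\mathcal L\mu'(s)|\big).
$$

*Proof.* Let $J$ be the set of gaps that contain no refresh. At rate $u$, this pattern has probability
$$
\pi_J(u)=\prod_{j\in J}e^{-d_ju}\prod_{j\notin J}(1-e^{-d_ju}).
$$
Given $J$ and the type, the readings have a law $Q_{J,\Gamma}$ or $Q_{J,\Gamma'}$ that does not depend on $u$. Therefore
$$
Q-Q'=\sum_J\Big\{\Big(\int\pi_J\,d\mu\Big)Q_{J,\Gamma}+\Big(\int\pi_J\,d\mu'\Big)Q_{J,\Gamma'}\Big\}.
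$$
Each $\pi_J$ is a signed sum of at most $2^k$ exponentials $e^{-su}$ with $s\in\Sigma$, plus the constant 1 when $J=\emptyset$. When $J=\emptyset$ the visits are independent, so $Q_{\emptyset,\Gamma}=Q_{\emptyset,\Gamma'}$. The constant terms therefore cancel.

On the other hand, $Q\ge\omega\sum_J\pi_J(1)(Q_{J,\Gamma}+Q_{J,\Gamma'})$. Since $k\le W/w$ and $\pi_J(1)\ge e^{-W}(1-e^{-w})^k$, the bound follows. ∎

The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By the chain rule over subjects and Pinsker's inequality, the data laws in any cross-over trial satisfy
$$
\mathrm{TV}\le\frac{C\sqrt n}\omega\max_{[w,W]}\big(|\mathcal L\mu|+|\mathcal L\mu'|\big). \tag{8}
$$

We call the following choice the *sign pair*: $Y(0)$ is a uniform sign, with $Y(1)=Y(0)$ under $\Gamma$ and $Y(1)=-Y(0)$ under $\Gamma'$. For this pair $\rho=\vartheta$. If also $\mu'=-\mu$, then
$$
\vartheta(M)-\vartheta(M')=2\int d\mu. \tag{9}
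$$

### B.2 Proof of Theorem 1

Take visits with gaps $d_1,\dots,d_k$ and treatments $t_0,\dots,t_k$. Apply a bounded function $f_j$ to $X$ and the reading at visit $j$. Write $\bar f_j=\mathbb E[f_j(X,Y(t_j))\mid H_0]$. By the Markov property, the product of these variables has expectation
$$
\mathbb E\big[\bar f_0\,P_{d_1}\big(\bar f_1P_{d_2}(\cdots P_{d_k}\bar f_k)\big)\big].
$$
This is real-analytic in each gap separately. Continuing one gap at a time, its values on $[w,W]^k$ determine it on $(0,\infty)^k$. By strong continuity, they determine its limit $\mathbb E\prod_j\bar f_j$ at zero.

(a) Take $k=1$ and treatments $(0,1)$. In a noise-free model the limit is $\mathbb E[f_0(X,Y(0))f_1(X,Y(1))]$. These expectations determine the joint law.

(b) The limits include all mixed moments of bounded functions of $X$ and of the variables $F_t((-\infty,x])$, for rational $x$. These determine the law of $(X,F_0,F_1)$. In every compatible model, the conditional law of $(Y(0),Y(1))$ given $(X,F_0,F_1)$ is a coupling of $F_0$ and $F_1$.

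Conversely, given any measurable choice of such couplings, redefine $y(H,\xi)$ to draw from it using a uniform $\xi$. Each visit reveals only one coordinate, so no observable law changes.

(c) Let $\Sigma$ contain all nonempty subset sums of the gaps of each schedule. The functions $1$ and $e^{-su}$, $s\in\Sigma$, are linearly independent. Hence some finitely supported $\mu$ has $\mathcal L\mu=0$ on $\Sigma$ and $\int d\mu\ne0$. Scale it so that $\|\mu\|\le1/2$.

Apply Lemma B.1 with the sign pair, $\mu'=-\mu$ and $\omega=1/4$, taking $W$ large enough to contain the schedules. The data laws agree, and the correlations differ by (9). ∎

### B.3 Proof of Theorem 2

Let $f$ and $g$ be the standardized outcomes $Y(0)$ and $Y(1)$. By (2), $1-\bar r_{00}=\int\psi^R\,d\mu_{ff}$ and $1-\bar r_{11}=\int\psi^R\,d\mu_{gg}$. Since $\psi^R\ge0$, these are nonnegative, and (3) gives the inequality.

By Lemma A.1, $\psi^R\to0$ boundedly on $[0,\infty)$. A noise-free model has no atom at infinity, so both integrals tend to zero. ∎

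### B.4 Proof of Theorems 3 and 4(a)

**Step 1: sampling error.** For an empirical distribution function based on $N$ observations, $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2Nx^2}$ (Massart, 1990). Apply this to the change scores in the $2m$ cells with sequences $00$ and $01$. All functions $c_{I,h}$ and $k_h$ have total variation 2.

For bounded outcomes, also apply Hoeffding's inequality to the $3m$ cell averages in $\hat\vartheta,\hat v_0,\hat v_1$. Their summands have range at most 2.

A union bound gives an event of probability at least $1-\delta$ on which every weighted sum $\sum_ia_i\widehat{\mathbb E}_i$ used in Section 3.2 is within $\beta$ of its mean. This holds simultaneously for all $I$ and $h$. We work on this event.

**Step 2: an inner-product representation.** For $I=[l,r]$ with $r-l\ge2h$, define random elements of $L^2(\mathbb R)$ by
$$
f=h^{-1/2}\,\mathbf 1_{Y(0)+[-h/2,\ h/2]},\qquad g=h^{-1/2}\,\mathbf 1_{Y(1)-\hat\tau(X)+[-r+h/2,\ -l-h/2]} .
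$$
Then $\|f\|^2=1$ and $\|g\|^2\le|I|/h$. Computing the lengths of the intersections gives
$$
\langle f,g\rangle=c_{I,h}(\Delta-\hat\tau(X)),\qquad\langle f_0,g_s\rangle=c_{I,h}(R^1_s),\qquad\langle f_0,f_s\rangle=k_h(R_s^0). \tag{10}
$$

**Step 3: validity.** By (2) and (10), the mean of $\hat v(h)$ is $v(h)=\int\psi\,d\mu_{ff}$. Thus
$$
\int|\psi|\,d\mu_{ff}\le v(h)+2\zeta\le\hat v(h)+\beta+2\zeta,\qquad\int|\psi|\,d\mu_{gg}\le\Psi|I|/h .
$$
By (3), for all $I$ and $h$,
$$
\widehat L(I,h)\le\mathbb E\,c_{I,h}(\Delta-\hat\tau(X))\le\mathbb P(\Delta-\hat\tau(X)\in I).
$$
This proves (1).

For the $CI$, write $\mu_t=\mu_{Y(t)Y(t)}$. Its mass is at most 1. Since $\sum_ia_i=1$, the mean of $\hat v_t$ is $\int\psi\,d\mu_t$. So $\int|\psi|\,d\mu_t\le\hat v_t+\beta+2\zeta$, and (3) gives $\vartheta\in CI$.

**Step 4: length.** Let $I^*$ attain $\ell(\alpha-\epsilon)$, and fix a rational $h\le\epsilon/4$. Choose $I$ with rational endpoints that contains the $h$-neighborhood of $I^*$ and has $|I|\le|I^*|+3h$. Then $c_{I,h}=1$ on $I^*$. Using (3) in the other direction,
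$$
\widehat L(I,h)\ge1-\alpha+\epsilon-2\beta-2\sqrt{\frac{\Psi|I|}h\big(v(h)+2\beta+2\zeta\big)} .
$$
By Lemma A.4, $\Psi\le2$, $\beta\to0$, $\zeta\to0$ and
$$
v(h)\le m^{-2}+C\eta_m+2\mu_{ff}((u_m,\infty]).
$$
For a fixed noise-free model, the last term tends to zero. For noise-free models of speed at most $(1-\epsilon)U_n$, it equals zero for large $n$, since $u_m\sim U_n$.

Hence $I$ is eventually certified, uniformly in the second case when $|I^*|\le L$. Then $|\widehat I|\le|I^*|+3h+1/n$, which gives (5). ∎

### B.5 Proof of Theorem 4(b)

Choose $m$ with $\gamma m\sim\frac12(1+\epsilon/3)\log n$. Then $\bar U\sim(1+\epsilon/3)U_n$, and $u^*:=(1+\epsilon/3)\bar U\le(1+\epsilon)U_n$ for large $n$.

The kernel $p$ has unbounded support. We move its tail to the alternative model by covering it with a heavier tail. Let $\tilde p$ be the convolution of $p$ with the exponential density of mean $\bar U$. Then $\int\tilde p=1$, $\int\tilde p_-\le\int p_-\to0$, and $|\mathcal L\tilde p|\le|G|$ on $[w,W]$. Explicitly,
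$$
\tilde p(u)=\bar U^{-1}e^{-(u-\bar U)/\bar U}\int_0^ue^{(x-\bar U)/\bar U}p(x)\,dx .
$$
By Lemma A.3 and $\sigma=o(\bar U)$, the integral tends to 1 uniformly over $u\ge u^*$. Together with (6), this gives, for large $m$ and all $u\ge u^*$,
$$
\tilde p(u)>0,\qquad\frac{|p(u)|}{\tilde p(u)}\le\frac{C\bar U}\sigma\exp\Big\{-\frac{\epsilon\bar U}3\Big(\frac1\sigma-\frac1{\bar U}\Big)\Big\}\le\frac1m . \tag{11}
$$

Apply the construction of Section B.1 with
$$
\mu=c\,(p-\tilde p/m)\,du,\qquad\mu'=-c\,(1-1/m)\,\tilde p\,du,\qquad\omega=m^{-2}.
$$
The total masses sum to zero. Choose $c>0$ so that $\|\Lambda^+\|=1-2\omega$. Since the negative parts of $p$ and $\tilde p$ have vanishing mass, $c\to1$. For the same reason, the probability of a type with law $\Gamma$ tends to 1 under $M$ and to 0 under $M'$. So the joint laws converge in total variation to $\Gamma$ and $\Gamma'$.

By (11), both $\mu$ and $\mu'$ are nonpositive beyond $u^*$. Thus $M$ has speed at most $u^*$ for large $n$. Finally, (8) and Lemma A.3 give
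$$
\mathrm{TV}\le C\sqrt n\,m^2e^{-(1-o(1))\gamma m}=n^{-\epsilon/6+o(1)}\to0 .\qquad∎
$$

### B.6 Proof of Theorem 5

**Upper bounds in (a) and (b).** In $\mathcal M_D$ we have $\int(1-e^{-su})\,d\mu_t\le Ds$ for all $s>0$. By Fatou's lemma, $\mu_t$ has no atom at infinity and $\int u\,d\mu_t\le D$.

By (7), $|\psi(u)|\le m^{-2}+(1+o(1))u/U_n$ for all $u$. Hence, uniformly over $\mathcal M_D$,
$$
\int|\psi|\,d\mu_t\le(1+o(1))D/U_n .
$$
By (3), this bounds the bias of $\hat\vartheta$. Its standard deviation is at most $\|a\|_1/\sqrt N\le\beta=o(1/U_n)$.

On the event of Step 1 in Section B.4,
$$
|CI|\le2\max_t\int|\psi|\,d\mu_t+6\beta+4\zeta. \tag{12}
$$
The right side is at most $(2+o(1))D/U_n$.

**Lower bounds in (a) and (b).** Fix $\epsilon>0$ and take $\gamma m\sim\frac12(1+\epsilon)\log n$. Apply Section B.1 with the sign pair and
$$
\mu=-\mu'=c\,p\,du,\qquad\omega=m^{-2},\qquad c=\frac{D-2\omega}{\int u|p|\,du}\sim\frac D{(1+\epsilon)U_n}.
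$$
For large $n$ we have $\|\Lambda^+\|+2\omega\le1$. In both models the mean refresh rate is $c\int u|p|\,du+2\omega=D$. Therefore
$$
\tfrac12\mathbb E(Y_s(t)-Y_0(t))^2=\mathbb E(1-e^{-su})\le Ds,
$$
and both models belong to $\mathcal M_D$.

Their values of $\vartheta$ differ by $2c$, by (9). By (8) and Lemma A.3, $\mathrm{TV}\to0$ uniformly over cross-over trials. The triangle inequality then shows that the two risks of any estimator sum to at least $2c(1-\mathrm{TV})$.

Likewise, an interval whose coverage tends to one under both models contains both values with probability tending to one. Its length is then at least $2c$. Letting $\epsilon\downarrow0$ proves both lower bounds.

**Part (c).** Here $\zeta=0$ and $m=o(\log n)$. So $\|a^R\|_1\le2me^{\gamma m}=n^{o(1)}$ and $\beta\le n^{-1/2+o(1)}$. If the speed is $U<\infty$, Lemma A.1 gives $\int\psi^R\,d\mu_t\le(eWU/m)^m$. This is at most $1/n$ for large $n$, because $m\log m/\log n\to\infty$. Now apply (12). ∎

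### B.7 Proof of Theorem 6

Let $\phi$ be analytic in the right half-plane, with $|\phi|\le T$. The residues of
$$
\frac{\phi(z)}{B(z)}\cdot\frac{2x_0}{z^2-x_0^2}
$$
in that half-plane sum to $\{\phi(x_0)-\sum_ia_i^\theta\phi(x_i)\}/B(x_0)$. Integrate along a vertical line close to the imaginary axis, and close the contour by a large semicircle. The integrand is $O(|z|^{-2})$, and $|B|=1$ on the imaginary axis. Letting the line approach the axis gives
$$
\Big|\phi(x_0)-\sum_ia_i^\theta\phi(x_i)\Big|\le\frac{TB(x_0)}{2\pi}\int_{\mathbb R}\frac{2x_0\,dy}{y^2+x_0^2}=TB(x_0). \tag{13}
$$

Take $f,g$ from (10). Apply (13) to $\phi(z)=\langle\bar f,P_{z^{2\theta/\pi}}\bar g\rangle$ with $T=\sqrt{|I|/h}$. Apply it again with $g$ replaced by $f$ and $T=1$. Put
$$
S=\mathbb E\,c_{I,h}(R^1_{s_0})+\mathbb E\,k_h(R^0_{s_0})-1 .
$$
On the event of Step 1 in Section B.4, for all $I$ and $h$,
$$
S-4\beta-2B(x_0)\big(1+\sqrt{|I|/h}\big)\le\widehat L_\theta(I,h)\le S. \tag{14}
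$$

By stationarity, $R^1_{s_0}-R^0_{s_0}$ has the law of $\Delta-\hat\tau(X)$. Also $|c_{I,h}(x)-c_{I,h}(x-x')|\le1-k_h(x')$ for all $x,x'$. Hence
$$
0\le\mathbb E\,c_{I,h}(\Delta-\hat\tau(X))-S\le2\{1-\mathbb E\,k_h(R^0_{s_0})\}. \tag{15}
$$
The upper bound in (14) and the lower bound in (15) prove (1).

For the length, use the quantile lags and $\delta=1/n$. For fixed $s_0$, $B(x_0)\to0$ geometrically in $m$. For fixed $s_0$ and $m$, $\beta\to0$ as $n\to\infty$. A diagonal choice, depending only on $(n,\theta,w,W)$, therefore makes $s_0$, $B(x_0)$ and $\beta$ all tend to zero.

In a noise-free model, $\mathbb E\,k_h(R^0_{s_0})=\langle f,P_{s_0}f\rangle\to1$ by strong continuity. By (14) and (15), the interval $I$ of Step 4 in Section B.4 is eventually certified. This gives (5). ∎
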